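# Extending Preference Formulas: The Complexity of Szpilrajn's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every strict partial order extends to a total order. We ask whether an order given by a short quantifier-free formula has an extension that is easy to evaluate. We prove that polynomial-size circuits can evaluate a total-order extension, given the formula, if and only if NP ⊆ P/poly. The same holds when the input is a semiorder and the output need only be a weak order. It also holds when the output need only avoid one fixed finite order that is not a chain. Unlimited preprocessing does not help unless Craig interpolants have polynomial-size circuits.

Behind these results is a dichotomy for all problems of expanding finite relational structures from one hereditary class into another. Either a fixed quantifier-free rule solves the problem, using a linear order to break ties, or the problem has no polynomial-size solver unless NP ⊆ P/poly. In the second case we also prove unconditional lower bounds, quadratic for formulas and superpolynomial for bounded-depth circuits.

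## 1 Introduction

In the logical approach to preference queries, a user's preferences form a strict partial order on tuples, defined by a formula. The *winnow* operator returns the undominated tuples of a relation. Much becomes simpler when the order is a *weak order*, that is, a ranking with ties: winnow is cheaper, and prioritized revision by a weak order needs no transitive closure [Cho07]. Even a weak order that merely contains the preference relation is useful, because sorting by it places every tuple after those that dominate it [CGGL03].

By Szpilrajn's theorem [Szp30], such an extension always exists. Chomicki [Cho07] studied extensions that are themselves given by formulas. He showed that for an interval order defined by equality and rational-order constraints, a weak-order extension in the same language can be constructed in exponential time. In familiar cases far less work is needed.

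**Example 1.** Over the schema *Car(Year, Price)*, let
$$(y,p)\succ(y',p')\ \equiv\ y\ge y'\wedge p\le p'\wedge(y>y'\vee p<p').$$
Comparing years first and prices second gives a total-order extension with a shorter formula.

Another user ignores prices and small differences in age. Among seven model years, numbered $1,\dots,7$, she prefers $i$ to $j$ when $i-j\ge3$. We call this order $S$. It too has an obvious extension. Nevertheless, our hard instances for weak-order extension are assembled from pieces of $S$.

We study whether a cheap extension is always available when the number of attributes may grow. The obstacle to a lower bound is that the extension may be chosen freely. The only forced comparisons are those that can be read off the formula. Indeed, an algorithm that remembers its earlier answers always succeeds: it keeps a sorted list and inserts each new tuple between those above it and those below it. Any hardness must come from having to answer all comparisons consistently without such memory.

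We address three questions.

*Computing an extension from the formula.* Polynomial-size circuits can do this if and only if NP ⊆ P/poly (Theorem 2). Hardness already holds for extending semiorders, a subclass of interval orders, to weak orders. So Chomicki's construction, with quantifier-free output, has no polynomial-time replacement unless the polynomial hierarchy collapses. It is equally hard to eliminate any one finite suborder that is not a chain.

*The size of the smallest extension.* A small extension might exist even if it is hard to find. We show that small extensions, even of semiorders, would give polynomial-size circuits for all Craig interpolants, and hence for factoring (Theorem 5). For Boolean attributes and any fixed height bound of at least three, the converse holds too (Theorem 6). For formulas and bounded-depth circuits we obtain unconditional lower bounds.

*Identifying the easy constructions.* Order extension is one of many tasks that add relations to a structure, subject to conditions inherited by substructures. Finding an order that contains two compatible preference relations is another. We classify all such tasks over finite relational signatures. If NP ⊄ P/poly, a task has an efficient solver exactly when one fixed quantifier-free rule solves it (Theorem 1). The same criterion decides, unconditionally, whether linear-size formulas suffice (Corollary 1).

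Section 2 gives the definitions. Section 3 reduces the questions to finite objects called patterns. Section 4 treats the computation of extensions and Section 5 their size. Sections 6 and 7 discuss earlier work and open problems.

## 2 Basic notions

### 2.1 Preference relations

As in [Cho07], attributes range over uninterpreted constants or rational numbers. An *ERO formula* is built from equality constraints on the former and order constraints on the latter. Each constraint compares an attribute with another attribute or a constant.

All formulas here are quantifier-free and use $\wedge,\vee,\neg$. The *size* of a formula is its number of atom occurrences. Input formulas are assumed to mention all their variables. *Depth* is measured with unbounded fan-in and with negations only at atoms.

A *strict partial order* (SPO) is an irreflexive transitive relation. Two elements are *indifferent* if neither is preferred to the other. An *extension* of an SPO is an SPO on the same set that contains it. An SPO is *$F$-free* if no induced suborder is isomorphic to $F$.

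Write $a+b$ for the disjoint union of chains with $a$ and $b$ elements. An SPO is [Fis85]:

- an *interval order* (IO) if it is $(2+2)$-free;
- a *semiorder* if it is a $(3+1)$-free IO;
- a *weak order* (WO) if it is $(2+1)$-free;
- a *total order* if it is $(1+1)$-free.

The order $S$ is a semiorder. **Throughout, $\mathcal C$ is the class of SPOs, of IOs, or of semiorders, and $F$ is a finite member of $\mathcal C$ that is not a chain.**

The class $\mathcal C$ is closed under two operations. *Inflation* replaces elements by sets of mutually indifferent copies. *Stacking* places several orders entirely above one another. Closure holds because in $2+2$ and $3+1$ no two elements are copies of each other, and the indifference graph is connected.

A Boolean formula becomes an ERO formula when each variable $x$ is read as the constraint $x=1$ on a rational attribute. This inflates the order defined. Conversely, the *circuit size* of a preference relation over rational attributes is the size of the smallest Boolean circuit deciding it on 0/1 tuples.

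### 2.2 Expansion problems

Let $\sigma$ and $\tau$ be disjoint finite sets of relation symbols of positive arity. A class of finite structures is *hereditary* if it is closed under isomorphism and induced substructures, including the empty one.

**Definition 1.** An *expansion problem* $\Pi=(\mathcal K,\mathcal K^*)$ consists of a hereditary class $\mathcal K$ of $\sigma$-structures and a hereditary class $\mathcal K^*$ of $(\sigma\cup\tau)$-structures. Every member of $\mathcal K$ must have an expansion in $\mathcal K^*$.

**Definition 2.** A *local rule* consists of one quantifier-free formula over $\sigma\cup\{<,=\}$ for each symbol of $\tau$. The problem $\Pi$ *has a local rule* if some rule defines an expansion in $\mathcal K^*$ for every $A\in\mathcal K$ and every linear order $<$ on $A$.

**Example 2.** The problem $\mathrm{Ext}(\mathcal C,F)$ asks for an $F$-free extension $\succ'$ of a finite order $\succ$ in $\mathcal C$.

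The problem of extending a WO to a total order has the local rule $x\succ y\vee(y\not\succ x\wedge x<y)$.

The problem $\mathrm{Rev}$ takes an SPO $\succ$ and an IO $\succ_0$ that order no pair oppositely, and asks for an SPO containing both. One exists by [Cho07, Theorem 1]. If $\succ_0$ is restricted to WOs, the same theorem shows that union is a local rule.

**Definition 3.** A *description* of a $\sigma$-structure consists of a Boolean formula defining a domain in $\{0,1\}^N$, and a Boolean formula for each relation.

A *solver* for $\Pi$ is a predicate $X(C,R,\bar x)$, defined on all inputs, with the following property. Whenever $C$ describes a member of $\mathcal K$, the relations $X(C,R,\cdot)$ for $R\in\tau$ expand it to a member of $\mathcal K^*$.

A *family* is a description with additional Boolean parameters that describes a member of $\mathcal K$ for every parameter value. Circuits *expand the family* if, given also the parameters, they define an expansion in $\mathcal K^*$ of each of these structures.

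### 2.3 Separators

For disjoint sets $Z_0,Z_1\subseteq\{0,1\}^n$, a *separator* is a circuit that outputs $i$ on $Z_i$.

**Definition 4.** A *disjoint pair* $V$ of length $n$ consists of Boolean formulas $V_0(z,w)$ and $V_1(z,w)$ such that the sets
$$Z_i=\{z\in\{0,1\}^n:\exists w\ V_i(z,w)\}$$
are disjoint. We call $w$ a *witness*. We write $|V|$ for the total size of the two formulas and $\operatorname{sep}(V)$ for the least size of a separator.

A separator is a Craig interpolant for the tautology $V_1(z,w)\to\neg V_0(z,w')$. We say that *interpolation is polynomial* if $\operatorname{sep}(V)$ is bounded by a polynomial in $|V|$. This would imply NP ∩ coNP ⊆ P/poly [Mun84]. Circuits may be used in place of the formulas $V_i$, since their gate values can be added to the witness.

The following standard use of the minimax theorem follows [LY94, Imp95].

**Lemma 1.** *Let $Z_0,Z_1\subseteq\{0,1\}^n$ be disjoint, and let $s\ge1$ and $0<\delta\le1$. Suppose that for all distributions $\mu_0$ on $Z_0$ and $\mu_1$ on $Z_1$, some circuit $D$ of size at most $s$ satisfies*
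$$|\mathbb E_{\mu_1}D-\mathbb E_{\mu_0}D|\ge\delta.$$
*Then there is a separator of size $O(ns/\delta^2)$.*

*Proof.* We may assume both sets are nonempty. One player picks $(z_0,z_1)\in Z_0\times Z_1$. The other picks a circuit $D$ of size at most $s$, or its negation, and receives $D(z_1)-D(z_0)$.

By the minimax theorem, there is a distribution on circuits such that $p(z)=\mathbb E\,D(z)$ satisfies
$$\min_{Z_1}p\ \ge\ \max_{Z_0}p+\delta.$$
By Hoeffding's inequality and a union bound, some $O(n/\delta^2)$ circuits from this distribution have an average within $\delta/3$ of $p$ at every point. Comparing their average with a threshold separates the sets. ∎

From now on, implicit constants may depend on the expansion problem, on the pattern defined below, and on a fixed depth $d$.

## 3 Patterns

Fix an expansion problem $\Pi$. A pattern records several overlapping inputs to $\Pi$.

**Definition 5.** A *pattern* is a finite $\sigma$-structure $B$ with a simple graph $E$ on its elements, such that every clique $Q$ induces a structure $B[Q]\in\mathcal K$.

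- A *solution* is an expansion $B^*$ of $B$ with $B^*[Q]\in\mathcal K^*$ for every clique $Q$.
- A *fractional solution* assigns to each clique $Q$ a distribution $\nu_Q$ on the expansions of $B[Q]$ in $\mathcal K^*$. It must be consistent: $\nu_Q$ restricts to $\nu_{Q'}$ whenever $Q'\subseteq Q$.

The structure $B$ itself need not belong to $\mathcal K$. Every solution gives a fractional solution.

**Example 3.** For $\mathrm{Rev}$, take four elements with
$$a\succ b,\qquad b\succ_0c,\qquad c\succ d,\qquad d\succ_0a.$$
Make all pairs adjacent except $\{b,d\}$. The clique $\{a,b,c\}$ forces $a$ above $c$, and the clique $\{a,c,d\}$ forces the opposite. This pattern has no fractional solution.

### 3.1 Local rules

A set of elements in a relational structure is *irreducible* if every two distinct elements of it occur together in a tuple of some relation.

We use the Nešetřil–Rödl theorem [NR83]. Fix any set of finite irreducible structures. Consider the finite structures that have none of them as an induced substructure, equipped with arbitrary linear orders. For all members $H,A$ of this class and all $c$, there is a member $B$ with the following property: every $c$-coloring of the copies of $H$ in $B$ is constant on the copies of $H$ inside some copy of $A$.

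**Lemma 2.** *$\Pi$ has a local rule if and only if every pattern has a solution.*

*Proof.* A correct rule solves any pattern once its elements are linearly ordered.

Suppose that no rule is correct. Up to equivalence there are finitely many rules. For each, choose a linearly ordered member of $\mathcal K$ on which it fails. Let $A$ be their disjoint union, with each component made an $E$-clique and with a linear order extending the given ones. Then $A$ is an ordered pattern.

Patterns are defined by forbidding irreducible structures: elements with an $E$-loop, pairs on which $E$ is not symmetric, and $E$-complete structures whose $\sigma$-part is outside $\mathcal K$. So the Nešetřil–Rödl theorem applies to ordered patterns.

Let $r$ be the largest arity in $\tau$. Apply the theorem successively to every substructure $H$ of $A$ with at most $r$ elements, using the $\tau$-structures on $H$ as colors. We obtain an ordered pattern $B$ with the following property. In every expansion $B^*$ there is a copy $A'$ of $A$ on which the truth of $R(\bar a)$, for $R\in\tau$, depends only on the atomic formulas over $\sigma\cup\{E,<,=\}$ that $\bar a$ satisfies.

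Inside a clique, $E$ is just inequality. Hence a single local rule agrees with $B^*$ on all cliques of $A'$. That rule fails on one component of $A'$, so $B^*$ is not a solution. ∎

When $\mathcal K$ and $\mathcal K^*$ are given by universal sentences, the existence of a local rule is decidable. Each of the finitely many rules need only be tested on structures with at most as many elements as the sentence for $\mathcal K^*$ has variables.

### 3.2 Random expansions

A *consistent random expansion* assigns to every $A\in\mathcal K$ a distribution on its expansions in $\mathcal K^*$, in a way that commutes with isomorphisms and with restriction to substructures [AKL14, BJM24].

We use a theorem of Hodkinson and Otto [HO03]. Every finite relational structure $A$ is an induced substructure of a finite structure $B$ such that:

- every isomorphism between induced substructures of $A$ extends to an automorphism of $B$;
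- every irreducible subset of $B$ is mapped into $A$ by some automorphism of $B$.

**Lemma 3.** *$\Pi$ has a consistent random expansion if and only if every pattern has a fractional solution.*

*Proof.* The forward direction is immediate.

For the converse, fix $m$. Let $A$ be the disjoint union of the members of $\mathcal K$ with at most $m$ elements, one of each isomorphism type, each made an $E$-clique. Take $B$ as above. Its elements, $E$-pairs and $E$-cliques can all be mapped into $A$, so $B$ is a pattern.

Average a fractional solution of $B$ over the automorphism group of $B$. The result is an invariant fractional solution. Every isomorphism between cliques $Q,Q'$ of $A$ extends to an automorphism, and therefore carries $\nu_Q$ to $\nu_{Q'}$. This gives a consistent random expansion for structures with at most $m$ elements.

Let $m\to\infty$ and pass to a subsequence that converges on each of the countably many isomorphism types. ∎

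### 3.3 Strict partial orders

**Lemma 4.** *$\mathrm{Ext}(\mathcal C,F)$ has a pattern $B_F$ with no fractional solution. Every clique of $B_F$ is isomorphic to an induced suborder of $F$ or of $S$.*

*Proof.* Call the following nine triples $(x,y,z)$ of $S$ *critical*:
$$(z+1,\,z-2,\,z),\qquad(z+2,\,z-2,\,z),\qquad(z+2,\,z-1,\,z),\qquad z\in\{3,4,5\}.$$
In each of them $x\succ y$, and $z$ is indifferent to both. Build $B_F$ as follows.

1. Start with $F$ as a clique.
2. For every indifferent pair $\{a,b\}$ of distinct elements of $F$, attach a new copy of $S$ as a clique, identifying $3,4$ with $a,b$.
3. For every critical triple $(x,y,z)$ in every copy, add new elements $x',y'$ with $y\succ y'$, $y'\succ x'$ and $x'\succ x$. Make $\{z,y,y'\}$, $\{z,y',x'\}$ and $\{z,x',x\}$ cliques.

Add no other edges or preferences.

A clique containing an element added in step 3 lies in one of the listed triangles, each a copy of $2+1$. Any other clique containing an element added in step 2 lies in that copy of $S$. The remaining cliques lie in $F$. Since $S$ contains $2+1$, this proves the second claim and shows that $B_F$ is a pattern.

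Suppose there is a fractional solution. For adjacent $u,v$, let $c(u,v)$ be $1$ if $u\succ'v$, $-1$ if $v\succ'u$, and $0$ otherwise. Its expectation $m(u,v)$ is the same in all cliques containing $u$ and $v$.

If $u\succ v$, transitivity of $\succ'$ gives $c(u,z)\ge c(v,z)$ in every clique containing $u,v,z$. For a critical triple, therefore,
$$m(x,z)\ge m(y,z)\ge m(y',z)\ge m(x',z)\ge m(x,z).$$
All these values are equal. In the copy of $S$, the nonnegative variable $c(x,z)-c(y,z)$ thus has expectation zero, so it vanishes with probability one.

It follows that for $z\in\{3,4,5\}$, the four elements $u$ with $|u-z|\in\{1,2\}$ give the same value $c(u,z)=\gamma_z$. Since $c(u,v)=-c(v,u)$, we have
$$\gamma_3=-\gamma_4,\qquad\gamma_4=-\gamma_5,\qquad\gamma_5=-\gamma_3.$$
All three values are zero. In particular, $3$ and $4$ remain indifferent with probability one.

By consistency, every indifferent pair of the clique $F$ remains indifferent with probability one. The extension chosen for $F$ is then $F$ itself, which is not $F$-free. ∎

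## 4 Computing extensions

### 4.1 A dichotomy

**Theorem 1.** *Let $\Pi$ be an expansion problem. If $\Pi$ has a local rule, it has a polynomial-time solver. If $\Pi$ has no local rule, it has no solver in P/poly unless NP ⊆ P/poly.*

*Proof.* A local rule is evaluated from the description, with the lexicographic order as $<$.

Suppose there is no local rule, and let $X$ be a solver in P/poly. By Lemma 2 there is a pattern $B$ without a solution. Let $k=|B|$.

Among Boolean formulas with codes of length $n$, let $Z_0$ contain the unsatisfiable ones and $Z_1$ those with exactly one satisfying assignment. If these sets have polynomial-size separators, then NP ⊆ P/poly [VV86]. We construct such separators.

Write assignments as $n$-bit strings, with unused positions required to be zero. For formulas $\bar\psi=(\psi_a)_{a\in B}$, let $C_{\bar\psi}$ describe the structure with domain
$$\{(a,w):a\in B,\ w\text{ satisfies }\psi_a\}.$$
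A relation holds of a tuple when it holds in $B$ of the first components. This description is computable in polynomial time. When $\psi_a\in Z_1$, let $w_a$ be its satisfying assignment.

Let $Q$ be a clique with $\psi_a\in Z_1$ for all $a\in Q$. Say that $Q$ *fails* if the answers of $X$ for $C_{\bar\psi}$, on the elements $(a,w_a)$ with $a\in Q$, give an expansion of $B[Q]$ outside $\mathcal K^*$. We have two facts.

1. If every $\psi_a$ lies in $Z_1$, some clique fails. Otherwise the answers would form a solution of $B$.
2. If $\psi_a\in Z_1$ for $a\in Q$ and $\psi_a\in Z_0$ for $a\notin Q$, then $Q$ does not fail. Here $C_{\bar\psi}$ describes a copy of $B[Q]\in\mathcal K$, so $X$ is correct.

Let $\mu_0,\mu_1$ be any distributions on $Z_0,Z_1$. Draw all $\psi_a$ independently from $\mu_1$. By the first fact, some fixed clique $Q$ fails with probability at least $2^{-k}$.

Switch the coordinates outside $Q$ to $\mu_0$, one at a time. By the second fact, the failure probability ends at zero. So the switch at some $b\notin Q$ lowers it by at least $\delta=2^{-k}/k$. By averaging, we can fix all formulas except $\psi_b$ and keep this gap.

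Since $b\notin Q$, the assignments $w_a$ for $a\in Q$ are now constants. Whether $Q$ fails is thus a function of $\psi_b$ computed by a constant number of calls to $X$ and a fixed table. Its circuit size is bounded by a polynomial in $n$ that does not depend on $\mu_0,\mu_1$. Lemma 1 gives the required separator. ∎

By Examples 2 and 3, an order containing two compatible preference relations is easy to evaluate when one of them is a WO. When one is only known to be an IO, no choice of such an order gives a solver in P/poly unless NP ⊆ P/poly.

### 4.2 Preference formulas

**Theorem 2.** *For every $\mathcal C$ and $F$, the following are equivalent.*

1. *NP ⊆ P/poly.*
2. *There is a predicate $X$ in P/poly such that, for every ERO formula $C$ defining an SPO, $X(C,\cdot,\cdot)$ is a total-order extension of that SPO.*
3. *There is a predicate $X$ in P/poly such that, for every ERO formula $C$ defining an order in $\mathcal C$, $X(C,\cdot,\cdot)$ is an $F$-free extension of that order.*

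*If P = NP, the predicate in (2) can be chosen in P.*

*Proof.* (1)⇒(2). We compare down-sets lexicographically, an idea used in [RS14]. Give tuples canonical binary codes, and list them by length and then lexicographically. Put
$${\downarrow}t=\{u:u=t\text{ or }t\succ u\}.$$
For $t\ne t'$, the symmetric difference of ${\downarrow}t$ and ${\downarrow}t'$ contains $t$ or $t'$. Define $t\succ't'$ if its first element belongs to ${\downarrow}t$.

This compares distinct characteristic sequences lexicographically, so it is a total order. It extends $\succ$, since $t\succ t'$ implies ${\downarrow}t\supsetneq{\downarrow}t'$. The first element of the difference has a code no longer than the longer of the codes of $t,t'$. Binary search with an NP oracle finds it. The predicate is therefore in $\mathrm P^{\mathrm{NP}}$, which proves (2) and the last claim.

(2)⇒(3). Total orders are $F$-free.

(3)⇒(1). Given a description of a finite order in $\mathcal C$, place all strings outside its domain in one bottom layer, and read the result as an ERO formula. The order defined is in $\mathcal C$. Restricting an $F$-free extension to the original domain gives a solver for $\mathrm{Ext}(\mathcal C,F)$. By Lemmas 2 and 4 this problem has no local rule, so Theorem 1 applies. ∎

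## 5 The size of extensions

The proof of Theorem 1 runs the solver on descriptions of structures that need not lie in $\mathcal K$. It therefore says nothing about a circuit tailored to one valid input. We now build valid inputs that contain all the required situations at once.

### 5.1 Encoding a pattern

Fix a pattern $B$ and a disjoint pair $V$ of length $n$. A *slot* is a pair $e=\{a,b\}$ of distinct nonadjacent elements of $B$. Label its two members arbitrarily by $\beta(a,e)=0$ and $\beta(b,e)=1$.

A *record* is a bit string $t=(\bar z,a,\bar w)$. It has a *type* $a\in B$, a *context* $\bar z=(z_e)$ and witnesses $\bar w=(w_e)$, where $e$ ranges over the slots. The record is *certified* if:

- $V_{\beta(a,e)}(z_e,w_e)$ holds for every slot $e$ containing $a$;
- $w_e$ is all zeros for every other slot.

Certification is expressed by a formula of size $O(|V|)$.

The *block* of a context consists of the certified records with that context. Its relations are copied from $B$ through the types. The types in a block form a clique, since both members of a slot $e$ could occur only if $z_e\in Z_0\cap Z_1$.

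A *sample* is a subset of a block with pairwise distinct types. Every sample belongs to $\mathcal K$. We say that circuits on records, one for each $R\in\tau$, *expand $(B,V)$* if they turn every sample into a member of $\mathcal K^*$.

A *state* $\kappa$ assigns a bit $\kappa_e$ to each slot. It *admits* a clique $Q$ if $\kappa_e=\beta(a,e)$ whenever $a\in Q\cap e$. Every clique is admitted by some state, because it contains at most one member of each slot.

Fix one witness for each string in $Z_0\cup Z_1$. If $\kappa$ admits $Q$ and $z_e\in Z_{\kappa_e}$ for all $e$, these witnesses determine a sample $\{t_a(\bar z):a\in Q\}$. Both lower bounds rest on the following observation.

> (∗) The states admitting $Q$ form a subcube, whose free coordinates are the slots disjoint from $Q$. For such a slot $e$, the string $z_e$ enters the records $t_a(\bar z)$, $a\in Q$, only as a verbatim copy. Its witness is not used.

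### 5.2 Formulas and bounded depth

In the *parity pair*, $V_i(z,w)$ states that
$$w_1=z_1,\qquad w_j=w_{j-1}\oplus z_j\quad(1<j\le n),\qquad w_n=i.$$
This is a 3-CNF of size $O(n)$. The set $Z_i$ consists of the strings of parity $i$, and witnesses are unique.

We use two classical bounds. Suppose $g:\{0,1\}^n\to\{0,1\}$ takes different values at the ends of an $\varepsilon$ fraction of the edges of the cube. Then every formula for $g$ has size at least $(\varepsilon n)^2$ [Khr71]. If $g$ has a circuit of depth $d\ge2$ and size $s$, then $\varepsilon n=O((\log s)^{d-1})$ [Bop97].

**Theorem 3.** *Let $B$ be a pattern without a solution, and let $V$ be the parity pair of length $n$. Formulas that expand $(B,V)$ have total size $\Omega(n^2)$. Circuits of fixed depth $d\ge2$ that expand $(B,V)$ have total size $2^{\Omega(n^{1/(d-1)})}$.*

*Proof.* For each slot $e$, independently choose a uniformly random edge of the $n$-cube. Call its even end $z_e^0$ and its odd end $z_e^1$. Each state $\kappa$ gives a context $\bar z^\kappa=(z_e^{\kappa_e})$.

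Let $R\in\tau$, let $\bar a$ be a tuple of the right length whose entries form a clique, and let $\kappa$ admit this clique. Write $f(R,\bar a,\kappa)$ for the output of the circuit for $R$ on the records $t_{a_i}(\bar z^\kappa)$.

If all these values were independent of $\kappa$, they would define a solution of $B$, with tuples outside cliques treated arbitrarily. So by (∗), every outcome of the random choice gives some $R$, some $\bar a$, and two states with different values that differ in a single slot $e$ disjoint from $\bar a$.

There are only constantly many choices of $R$, $\bar a$ and the two states. One choice therefore gives different values with probability at least a constant $\varepsilon>0$. By averaging, fix the edges chosen for the slots other than $e$ so that this probability remains at least $\varepsilon$.

By (∗), the output is now a function $g(z_e)$, obtained from the circuit for $R$ by substituting constants and bits of $z_e$ for its inputs. This function changes value across at least an $\varepsilon$ fraction of the edges. The two cited bounds finish the proof. ∎

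### 5.3 Unrestricted circuits

**Theorem 4.** *Let $B$ be a pattern without a fractional solution, and let $V$ be a disjoint pair of length $n$. If circuits of total size at most $s$, where $s\ge1$, expand $(B,V)$, then $\operatorname{sep}(V)=O(ns)$.*

*Proof.* Consider all systems $(\nu_Q)$ of distributions on the expansions in $\mathcal K^*$ of the cliques, without requiring consistency. Define the *defect* of a system as the maximum of
$$\big|(\nu_Q|_{Q'})(H)-\nu_{Q'}(H)\big|$$
over cliques $Q'\subseteq Q$ and expansions $H$ of $B[Q']$. The defect is continuous and positive on a compact set. It is therefore at least some $\delta>0$ that depends only on $B$ and $\Pi$.

We may assume $Z_0,Z_1$ are nonempty. Let $\mu_0,\mu_1$ be distributions on them. For a state $\kappa$ admitting $Q$, draw each $z_e$ independently from $\mu_{\kappa_e}$. Let $\nu_Q^\kappa$ be the distribution of the expansion that the circuits give to the sample $\{t_a(\bar z):a\in Q\}$. For $Q'\subseteq Q$, the restriction of $\nu_Q^\kappa$ is $\nu_{Q'}^\kappa$.

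Choose one admitting state for each clique. The resulting system has defect at least $\delta$. Hence there are a clique $Q'$, an expansion $H$ and two states $\kappa,\lambda$ admitting $Q'$ such that
$$|\nu_{Q'}^\kappa(H)-\nu_{Q'}^\lambda(H)|\ge\delta.$$

Move from $\kappa$ to $\lambda$ one slot at a time. Some step, at a slot $e$ disjoint from $Q'$, changes the probability of $H$ by at least $\delta/|B|^2$. By averaging, fix the strings in all other slots and keep this gap.

By (∗), all witnesses in the sample are now constants. A circuit of size $O(s)$ with input $z_e$ can therefore test whether the sample receives the expansion $H$. It distinguishes $\mu_0$ from $\mu_1$ with a constant gap. Lemma 1 applies. ∎

**Corollary 1.** *Let $\Pi$ be an expansion problem.*

1. *If $\Pi$ has a local rule, every family of size $s$ is expanded by formulas of size $O(s)$.*
2. *If $\Pi$ has no local rule, some families of size $O(n)$ and constant depth need formulas of size $\Omega(n^2)$ to expand them. At each fixed depth $d\ge2$ they need circuits of size $2^{\Omega(n^{1/(d-1)})}$.*
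3. *If $\Pi$ has no consistent random expansion, some polynomial-size families cannot be expanded by polynomial-size circuits, unless factoring has polynomial-size circuits.*

*Proof.* For (1), substitute the description into the rule. Lexicographic comparison has linear-size formulas.

If $V$ has unique witnesses, every block is a sample. The blocks then form a family with the context as parameter, and circuits expanding this family expand $(B,V)$. So (2) follows from Lemma 2 and Theorem 3.

For (3), let $z$ encode an integer and an index $j$. Let $V_i$ state that the witness is the canonically coded prime factorization of the integer, and that its $j$th bit is $i$. This is checkable in polynomial time, and witnesses are unique. Apply Lemma 3 and Theorem 4. ∎

### 5.4 Preference formulas

For orders, the blocks can be combined into one preference relation, and witnesses need not be unique.

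**Theorem 5.** *Fix $\mathcal C$ and $F$. From a disjoint pair $V$ of length $n$ one can construct, in polynomial time, an ERO formula of size $O(|V|)$ defining an order $\succ_V$ in $\mathcal C$ with the following properties.*

1. *Every $F$-free extension of $\succ_V$ has circuit size $\Omega(\operatorname{sep}(V)/n)$.*
2. *For the parity pair, $\succ_V$ also has a constant-depth formula of size $O(n^2)$. Every ERO formula defining an $F$-free extension has size $\Omega(n^2)$, and size $2^{\Omega(n^{1/d})}$ if its depth is at most a fixed $d$.*

*Proof.* Use the pattern $B_F$ of Lemma 4. For strings $t=(\bar z,a,\bar w)$ and $t'=(\bar z',a',\bar w')$, let $t\succ_Vt'$ hold if $t$ is certified and at least one of the following holds:

- $t'$ is not certified;
- $\bar z$ is lexicographically greater than $\bar z'$;
- $\bar z=\bar z'$ and $a\succ a'$ in $B_F$.

This formula has size $O(|V|)$. Each block is an inflation of a clique of $B_F$. The blocks are stacked above one layer of uncertified strings, so the order belongs to $\mathcal C$.

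An $F$-free extension restricts to an $F$-free extension of every sample. Any circuit deciding it therefore expands $(B_F,V)$, and Theorem 4 gives (1).

For the parity pair, certification has constant depth, and lexicographic comparison has constant-depth formulas of size $O(n^2)$. On 0/1 tuples, each ERO atom is a function of at most two bits. Write it as a DNF below a disjunction and as a CNF below a conjunction. This multiplies the size by a constant and adds at most one to the depth. Theorem 3 gives (2). ∎

**Corollary 2.** *If NP ∩ coNP ⊄ P/poly, there is a polynomial-time decidable semiorder on binary strings with no weak-order extension in P/poly.*

*Proof.* Take a language in NP ∩ coNP but outside P/poly. For each $n$, the language and its complement give a disjoint pair constructible in time polynomial in $n$. Apply Theorem 5 to semiorders with $F=2+1$. Stack the resulting orders on 0/1 tuples, tagging each tuple with $n$ in unary, and put all other strings at the bottom. An extension in P/poly would give polynomial-size separators. ∎

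For orders of bounded height, the assumption about interpolation is exactly the right one.

**Theorem 6.** *Fix $h\ge3$. Interpolation is polynomial if and only if every SPO on bit strings that is defined by a Boolean formula of size $s$, and whose chains have at most $h$ elements, has a total-order extension of circuit size $s^{O(1)}$.*

*Proof.* Suppose such extensions exist. Take $F=1+1$ and the pattern $B_F$. For a disjoint pair $V$, form the disjoint union of the blocks instead of stacking them, leaving uncertified strings isolated. This order has a formula of size $O(|V|)$. Its chains have at most three elements, as do those of $S$. Theorem 4 bounds $\operatorname{sep}(V)$ polynomially.

Conversely, suppose interpolation is polynomial. Let an SPO on a set $U$ of bit strings be given, together with $U$, by circuits. We show by induction on $j$ that if its chains have at most $j$ elements, then some polynomial-size circuit computes a map $u:U\to\{1,\dots,j\}$ with
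$$t\succ t'\ \Rightarrow\ u(t)>u(t').$$

The case $j=1$ is trivial. For $j>1$, let $Z_1$ contain the top elements of $j$-element chains in $U$, and let $Z_0$ contain the dominated elements of $U$. These sets come from a disjoint pair of polynomial size, so they have a polynomial-size separator $D$.

The elements of $U$ accepted by $D$ are undominated. Give them the value $j$. Among the remaining elements, chains have at most $j-1$ members, so the induction hypothesis applies.

Since $h$ is fixed, the final circuit has polynomial size. Order the strings by $u$ and break ties lexicographically. ∎

## 6 Related work

### 6.1 Order extensions

Our starting point is the exponential-time construction for interval orders in [Cho07, Section 7]. Ramakrishnan and Steinhorn [RS14], extending work of Macpherson and Steinhorn, proved that definable partial orders have definable total extensions in o-minimal and other ordered structures. Their definitions use quantifiers. Our results concern the cost of evaluating an extension, however it is chosen.

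Every computable partial order has a computable total extension [Dow98]. Corollary 2 shows that, under its assumption, the polynomial-time analogue fails. We know of no earlier lower bound of this kind for arbitrary extensions of succinctly given orders.

A parallel question for equivalence relations, raised by Blass and Gurevich [BG84], asks whether an efficient equivalence test yields an efficient complete invariant. Fortnow and Grochow [FG11] showed that a positive answer implies UP ⊆ BQP.

### 6.2 Random expansions

Angel, Kechris and Lyons [AKL14] studied consistent random orderings. For suitable classes they showed that such orderings exist exactly when an associated automorphism group is amenable. Corollary 1(3) turns their nonexistence into a conditional circuit lower bound.

Kechris and Sokić [KS12] proved that the automorphism group of the random poset is not amenable, which amounts to the absence of consistent random total extensions of finite SPOs. This is the closest predecessor of Lemma 4. Our lemma also covers semiorders and every forbidden order that is not a chain. Its propagation of values across critical triples follows Gallai's forcing relation [Gal67].

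### 6.3 Techniques

Using Ramsey's theorem to make a construction depend only on atomic types is the method of canonical functions [BPT13]. In cryptography, computationally hidden inputs are known to force approximately consistent local distributions, called no-signaling strategies [KRR14]. Theorem 4 combines that idea with the minimax argument of Lemma 1, so that a worst-case assumption suffices.

## 7 Conclusions and future work

Unless NP ⊆ P/poly, an expansion problem has an efficient solver only when a fixed quantifier-free rule already solves it. Table 1 shows what this means for the standard classes of preferences. "Hard" means that a solver in P/poly exists if and only if NP ⊆ P/poly, and that the size bounds of Theorem 5 apply.

| Given order | to IO | to semiorder | to WO | to total order |
|---|---|---|---|---|
| SPO | hard | hard | hard | hard |
| IO | itself | hard | hard | hard |
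| semiorder | itself | itself | hard | hard |
| WO | itself | itself | itself | break ties |

*Table 1. Extending a preference relation given by a formula.*

We do not know whether Theorem 6 holds without a bound on height. We also lack a general size lower bound against unrestricted circuits for problems that have a consistent random expansion but no local rule. Finally, our hard formulas use a growing number of attributes and are not in disjunctive normal form. The complexity of extending an SPO given in that form is not settled here.
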